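# A linear counterexample to sample-wise information-theoretic generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harutyunyan, Ver Steeg, and Galstyan showed that a learned hypothesis can be independent of each *single* training example and still have a constant generalization gap with constant probability. Their proof is an asymptotic analysis of random partitions. We give a short exact proof, whose only ingredients are a bijection and the fact that $n-1$ homogeneous linear equations in $n$ unknowns have a nonzero solution. It works for every sample size, the learner is deterministic, and the gap is always $\pm 1/2$. A variant of the construction shows that the square root in their bound for pairs of examples is necessary.

**Index Terms:** generalization bounds, mutual information, PAC-Bayes, parity functions

## I. Introduction

The size of a hypothesis class often says little about how well an overparameterized model generalizes [1]. PAC-Bayes bounds [2] and information-theoretic bounds [3] instead measure how strongly the output of an algorithm depends on its training data. Bu, Zou, and Veeravalli [4] found that, for the expected generalization gap, this dependence can be measured one example at a time.

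Harutyunyan, Ver Steeg, and Galstyan [5, Thm. III.1] proved that such *sample-wise* information controls neither the tails of the gap nor its second moment (see also [6, Thm. 5.3.1]). Their learner hides the training set as one block of a random partition of the input space. Its analysis treats repeated examples separately, counts partitions, estimates covariances of block parities through double binomial sums, and applies Chebyshev's inequality as the input space grows. We know of no other proof of that theorem. More recently, Frey, Zhu, and Gastpar [7] used another counterexample for a related but different statement, about the rate and the confidence dependence of PAC-Bayes bounds based on blocks of examples.

This paper proves the theorem of [5] with a construction in which every quantity can be read off exactly.

### A. Learning setting

We keep the notation of [5]. The training set $S=(Z_1,\ldots,Z_n)$ consists of independent draws from a distribution $P_Z$ on $\mathcal Z$. A learning algorithm is a kernel $Q_{W|S}$ that produces a hypothesis $W\in\mathcal W$, whose marginal law is $P_W$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, the population and empirical risks are

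$$R(w)=\mathbb E_{Z'\sim P_Z}[\ell(w,Z')],\qquad r_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

The generalization gap is $R(W)-r_S(W)$. Logarithms are natural, and $[n]=\{1,\ldots,n\}$.

*a) Expected generalization gap bounds:* The sample-wise bound of [4] reads

$$\big|\mathbb E[R(W)-r_S(W)]\big|\le\frac1n\sum_{i=1}^n\sqrt{I(W;Z_i)/2}.\tag{1}$$

*b) PAC-Bayes and single-draw bounds:* These control the gap with high probability. A PAC-Bayes bound first averages over $W\sim Q_{W|S}$, and a single-draw bound does not. For a deterministic algorithm they control the same quantity.

*c) Expected squared generalization gap bounds:* These control $G^{(2)}\triangleq\mathbb E[(R(W)-r_S(W))^2]$.

### B. Our contributions

Sections II and III contain the whole proof of the main theorem of [5], in a stronger form and without using any cited result. Section IV recovers consequences for other sample-wise bounds. Section V, which the main proof does not need, adapts the construction to pairs of examples.

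## II. A lemma on differences

We begin with the familiar principle behind the one-time pad [8].

**Lemma 1.** *Let $Z_1,\ldots,Z_n$ be independent and uniform on a finite abelian group $\mathcal Z$, and let*

$$W=(Z_2-Z_1,\ \ldots,\ Z_n-Z_1).\tag{2}$$

*Then $(W,Z_i)$ is uniform on $\mathcal Z^{n-1}\times\mathcal Z$ for every $i\in[n]$.*

*Proof.* From $(W,Z_i)$ we recover $Z_1=Z_i-(Z_i-Z_1)$, and then every $Z_j=Z_1+(Z_j-Z_1)$. So $S\mapsto(W,Z_i)$ is an injection between two sets of size $|\mathcal Z|^n$. It is therefore a bijection, and it carries the uniform law to the uniform law. ∎

## III. A linear counterexample

**Theorem III.1.** *For every $n\ge1$ there are finite sets $\mathcal Z$ and $\mathcal W$, a distribution $P_Z$, a deterministic algorithm $Q_{W|S}$, and a loss $\ell:\mathcal W\times\mathcal Z\to\{0,1\}$ with the following properties:*

- *(a) $\mathrm{KL}(Q_{W|S=s}\,\|\,P_W)\ge n-1$ for every training set $s$;*
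- *(b) $W$ is independent of $Z_i$ for every $i\in[n]$;*
- *(c) $\mathbb E[R(W)-r_S(W)]=0$;*
- *(d) the gap takes each of the values $\frac12$ and $-\frac12$ with probability $\frac12$. In particular, $P_{W,S}\big(R(W)-r_S(W)\ge\frac14\big)\ge\frac12$.*

This contains [5, Thm. III.1], which takes $n$ to be a power of two, allows a randomized algorithm, asks for (a) with probability at least $1-\delta$, and asks only for the last inequality of (d).

By (b), all terms $I(W;Z_i)$ and $\mathrm{KL}(P_{W|Z_i}\|P_W)$ vanish. By (d), $G^{(2)}=1/4$, and the gap equals $1/2$ on half of all training sets, however large $n$ is. Thus (1) has no PAC-Bayes, single-draw, or expected squared analogue that tends to zero when these terms vanish.

We follow the plan of [5]: use a parity loss, force all training losses to agree, and keep the population risk near $1/2$. The change is in how the losses are made to agree. A linear function is constant on the training set exactly when it vanishes on the differences (2). It can therefore be found from the differences alone, by solving a linear system as in the standard method for learning parities. By Lemma 1, the differences reveal nothing about which constant value it takes.

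*Proof of Theorem III.1.* Let $P_Z$ be uniform on $\mathcal Z=\mathbb F_2^n$, let $\mathcal W=\mathcal Z^{n-1}$, and let the algorithm output the differences (2). The $n-1$ vectors of any $w\in\mathcal W$ lie in a space of dimension $n$, so we can fix a nonzero $a_w\in\mathbb F_2^n$ orthogonal to all of them. Define

$$\ell(w,z)=\langle a_w,z\rangle \bmod 2\ \in\{0,1\}.$$

**(a).** The law $Q_{W|S=s}$ is a point mass, and $P_W$ is uniform by Lemma 1. Hence

$$\mathrm{KL}(Q_{W|S=s}\,\|\,P_W)=\log|\mathcal W|=n(n-1)\log 2\ \ge\ n-1,$$

because both sides are zero for $n=1$, and $n\log2>1$ for $n\ge2$.

**(b).** By Lemma 1, $(W,Z_i)$ is uniform on a product set, so its two components are independent.

**(c) and (d).** Flipping a coordinate of $z$ at which $a_w$ equals $1$ flips $\ell(w,z)$. So $\ell(w,\cdot)$ equals $1$ on exactly half of $\mathcal Z$, and $R(w)=1/2$ for every $w$. Since $a_W$ is orthogonal to each $Z_j-Z_1$, every training loss equals $\ell(W,Z_1)$. Therefore

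$$R(W)-r_S(W)=\tfrac12-\ell(W,Z_1).$$

By (b), $Z_1$ is uniform given $W$, so $\ell(W,Z_1)$ is a fair bit. This gives both (c) and (d). ∎

**Remark 1.** The argument in [5] ends with an event on which the *absolute value* of the gap is at least $1/4$. Because we have the exact law of the gap, we obtain the one-sided inequality just as it is stated there.

## IV. Implications for other bounds

The following consequences were drawn in [5, Sec. IV], and they hold for the linear counterexample too.

Replacing mutual information by another divergence between $P_{W,Z_i}$ and $P_WP_{Z_i}$ cannot help, since these two laws are equal. Comparing the risks by another function cannot help either, since $(r_S(W),R(W))$ is uniform on $\{(0,\frac12),(1,\frac12)\}$ for every $n$. For example, the binary divergence $\mathrm{kl}(r_S(W)\|R(W))$ always equals $\log 2$.

In the random-subsampling setting of Steinke and Zakynthinou [9], a fair bit $J_i$ selects $Z_i$ from a pair $\tilde Z_i$ of independent examples. Let $Z_i'$ be the unused example. Then $J_i$, $Z_i'$ and $(W,S)$ are mutually independent, so by (b), $W$ is independent of $(Z_i,Z_i',J_i)$. This triple determines $(\tilde Z_i,J_i)$. Hence $W$, $\tilde Z_i$ and $J_i$ are mutually independent, and

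$$I(W;J_i\mid\tilde Z_i)=I(\ell(W,\tilde Z_i);J_i\mid\tilde Z_i)=I(\ell(W,\tilde Z_i);J_i)=0,$$

where $\ell(W,\tilde Z_i)$ denotes the two losses on $\tilde Z_i$. These quantities therefore also fail to control the tails and the second moment of the gap. We make no claim about quantities that condition on all $n$ pairs.

## V. The case of pairs

In our counterexample $W$ reveals the difference of any two training examples. Some dependence on pairs is unavoidable, because [5, Thm. V.1] shows that for every loss with values in $[0,1]$,

$$G^{(2)}\le\frac1n+\frac1{n^2}\sum_{i\ne k}\sqrt{2I(W;Z_i,Z_k)}.\tag{3}$$

Improving (3) was left open in [5]. A diluted version of our construction limits the possible improvement.

**Theorem V.1.** *For every $n\ge2$ and $\varepsilon\in[0,1]$ there are a finite learning problem with binary loss and an algorithm such that $G^{(2)}\ge\varepsilon/4$ and $I(W;Z_i,Z_k)\le2\varepsilon^2$ for all $i\ne k$.*

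*Proof.* Keep $P_Z$ uniform on $\mathbb F_2^n$. Let $\mathcal W$ be the set of nonzero linear functionals on $\mathbb F_2^n$, let $\pi$ be uniform on $\mathcal W$, and put $\ell(w,z)=w(z)$. Given $S$, draw $A$ uniformly among the elements of $\mathcal W$ that are constant on $S$. Such elements exist, as in Section III. With probability $\varepsilon$ the algorithm outputs $A$, and otherwise it outputs an independent draw from $\pi$. Since $R(A)=1/2$ and $r_S(A)\in\{0,1\}$, we have $G^{(2)}\ge\varepsilon/4$.

Condition on $(Z_i,Z_k)$ and put $u=Z_k-Z_i$. The constraints on $A$ are that it vanish on $u$ and on the vectors $Z_j-Z_i$ for $j\notin\{i,k\}$, and these vectors are independent and uniform. So $A\circ T$ has the same conditional law as $A$ for every invertible linear map $T$ fixing $u$.

These maps act transitively on $\mathcal W_u=\{w\in\mathcal W:w(u)=0\}$. Indeed, $\mathcal W_u$ can be identified with the nonzero functionals on a complement of $\mathrm{span}(u)$, and $T$ can be any automorphism of that complement. Thus $A$ is conditionally uniform on $\mathcal W_u$. Moreover, $|\mathcal W_u|\ge2^{n-1}-1\ge|\mathcal W|/3$.

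Write $\chi^2(p\|\pi)=\sum_w(p(w)-\pi(w))^2/\pi(w)$. Then

$$\chi^2(P_{W|Z_i,Z_k}\|\pi)=\varepsilon^2\chi^2(P_{A|Z_i,Z_k}\|\pi)=\varepsilon^2\left(\frac{|\mathcal W|}{|\mathcal W_u|}-1\right)\le2\varepsilon^2.$$

The inequality $\log x\le x-1$ gives $\mathrm{KL}\le\chi^2$, so

$$I(W;Z_i,Z_k)=\mathbb E\big[\mathrm{KL}(P_{W|Z_i,Z_k}\|\pi)\big]-\mathrm{KL}(P_W\|\pi)\le2\varepsilon^2.\qquad∎$$

For $\varepsilon\ge1/n$, the right side of (3) is at most $3\varepsilon$ in this example, so it is within a factor of $12$ of $G^{(2)}$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that the square root in (3) cannot be replaced by a constant multiple of any higher power.

## VI. Conclusion

The limitation found in [5] has a linear explanation. Any $n$ points of $\mathbb F_2^n$ lie on a common affine hyperplane, and the direction of such a hyperplane can be computed from their differences, which are independent of each single point. As in [5], the learner is designed to defeat the bounds. The result leaves room for sample-wise tail bounds under further assumptions on the algorithm.

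## References

[1] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, "Understanding deep learning requires rethinking generalization," in *ICLR*, 2017.

[2] D. A. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, pp. 355–363, 1999.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," in *NeurIPS*, 2017.

[4] Y. Bu, S. Zou, and V. V. Veeravalli, "Tightening mutual information-based bounds on generalization error," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 1, pp. 121–130, 2020.

[5] H. Harutyunyan, G. Ver Steeg, and A. Galstyan, "Formal limitations of sample-wise information-theoretic generalization bounds," arXiv:2205.06915, 2022.

[6] H. Harutyunyan, "On information captured by neural networks: connections with memorization and generalization," arXiv:2306.15918, 2023.

[7] M. Frey, J. Zhu, and M. C. Gastpar, "Block-sample MAC-Bayes generalization bounds," in *ICLR*, 2026, arXiv:2602.12605.

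[8] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, no. 4, pp. 656–715, 1949.

[9] T. Steinke and L. Zakynthinou, "Reasoning about generalization via conditional mutual information," in *COLT*, 2020.
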